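\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Low}{\mathbf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cc}{\mathsf{c}}
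\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Ch}{Ch}

\title{A Graphical Criterion for Tractable Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each confounded component of a diagram has one hidden cause, sharp bounds on the effect of a treatment are the optimum of a linear program. That program has a variable for every response type and can be exponentially larger than the data. We determine when this cost is avoidable. For every such diagram and every intervention, we give a graphical test with four forbidden patterns. If the test passes, each factor of the interventional distribution ranges over the solutions of an explicit linear program whose size is nearly quadratic in the observed table. For a single treatment this gives sharp bounds in polynomial time. If the test fails, then on that fixed diagram, as the number of levels grows, it is NP-hard to bound interventional expectations and to decide whether an experimental table is consistent with the observational one. Moreover, without any complexity assumption, no linear or semidefinite program of polynomial size describes the identified set of the failing factor.
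\end{abstract}

\section{Introduction}

Under unobserved confounding, a causal diagram and observational data may leave the effect of an intervention undetermined. Graphical criteria say exactly when this happens \citep{tian2002,shpitser2006}, and one then asks for sharp bounds. With discrete variables the bounds are the optimum of a polynomial program over response types \citep{zhang2022,duarte2024}, which in favourable cases is linear \citep{balke1997,sachs2023}. Motivated by computation, \citet{bellot2026} characterized when the program is linear, for diagrams with at most two hidden causes in each confounded component.

Linearity alone does not make the bounds computable. A binary variable with eight binary parents has $2^{256}$ response types, although the joint table of the nine variables has $512$ cells. Pruned programs are much smaller but remain exponential in general \citep{shridharan2023}. This cost could be a defect of the formulation, or it could be forced by the diagram.

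We decide between the two for every intervention on every diagram in which the treated components have one hidden cause each. For a single treatment the result reads:

\begin{center}
\begin{minipage}{0.85\textwidth}
\centering\itshape
The identified set of the interventional distribution has a linear description of polynomial size if and only if the diagram avoids four patterns. When one of them is present, computing sharp bounds is NP-hard.
\end{minipage}
\end{center}

The positive half is a new program whose unknowns are joint probabilities of factual and interventional values. It lists no response types, and we show that each of its solutions is attained by a structural model. The negative half does not depend on a formulation. It holds on each failing diagram separately, for positive tables known in advance to be compatible with that diagram. The boundary is not determined by the ancestors of the outcome: one extra measured variable, with no directed path to or from the treatment or the outcome, can make an easy problem hard.

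\section{Background}

A \emph{diagram} $\G$ is a directed acyclic graph on variables $\V$, together with \emph{hyperedges} $h\subseteq\V$. Each hyperedge carries a hidden cause with arbitrary domain, and these causes are independent. An unconfounded variable has a hyperedge of its own. In a \emph{model} on $\G$, each variable is a function of its parents and of the causes on its hyperedges. The \emph{$c$-components} are the classes of variables connected through hyperedges.

Every variable has a finite domain with at least two values. A \emph{table} is a strictly positive rational distribution $P$ on $\V$ that is induced by some model on $\G$. We write $|P|$ for its number of cells. Thus the diagram is assumed correct, and we do not ask an algorithm to test it.

Fix \emph{treatments} $\X\subseteq\V$ with assigned values $x$, and an \emph{outcome set} $\Y\subseteq\V\setminus\X$ with $\Pa(\Y)\subseteq\Y\cup\X$. One may take $\Y=\V\setminus\X$. One may also take an outcome together with its untreated ancestors, after the arrows into $\X$ are removed. We write $\Y_x$ for the value of $\Y$ under $do(x)$.

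\subsection{Discrete causal models}

Let $C$ be a $c$-component. Its \emph{inputs} are the variables of $\Pa(C)\setminus C$. A \emph{response type} $r=(r_V)_{V\in C}$ gives each $V\in C$ a function from the values of its parents to its own values. Given values $s$ of the inputs, applying these functions in causal order yields the \emph{natural values} $V(r,s)$. A model draws the response types of different components independently. If $C$ has one hyperedge, every law of $r$ is possible.

By \citet{tian2002}, a model induces the table $P$ exactly when, in every component,
\begin{equation}\label{eq:data}
\Pr\bigl(C(r,s)=c\bigr)=P_C(c\mid s):=\prod_{V\in C}P(v\mid v_{<V})\qquad\text{for all }c,s .
\end{equation}
Here $v_{<V}$ lists the predecessors of $V$ in a causal order. We use the symbol $P_C$ also for margins of this kernel.

Put $\D=\Y\cap C$. An input is \emph{active} if it is a parent of a variable in $\D$ and is not in $\X$. The active inputs form a set $\A\subseteq\Y$. The other inputs are \emph{passive}. We fix reference values $s^\circ$ for them, equal to the assigned values on $\X$ and arbitrary elsewhere. For a value $a$ of $\A$ we abbreviate $s=(a,s^\circ)$ to $a$. Let $V_x(r,a)$ be the value of $V\in\D$ when the inputs are $(a,s^\circ)$ and the treatments in $C$ are held at their assigned values. Independence across components gives
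\begin{equation}\label{eq:factor}
\Pr(\Y_x=y)=\prod_C k_C(y_\D\mid y_\A),\qquad k_C(d\mid a):=\Pr\bigl(\D_x(r,a)=d\bigr),
\end{equation}
where $\D$ and $\A$ depend on $C$. If the law of $\Y_x$ is positive, then as in \eqref{eq:data} the factor $k_C$ is the product over $\D$ of its conditionals in causal order.

\subsection{The partial identification problem}

Let $\K_C$ be the set of factors $k_C$ of models that induce $P$. The identified set of the law of $\Y_x$ consists of the products \eqref{eq:factor}, with each $k_C$ ranging freely over $\K_C$.

A component is \emph{exposed} if it contains a treatment with a child in $\D$. If $C$ is not exposed, then $\D$ contains its own parents in $C$, and $\K_C$ is the single point $P_C(d\mid a)$. With a single treatment at most one component is exposed.

\begin{definition}[Bounding and consistency]
Fix $(\G,\X,\Y)$. An instance of either problem includes the domains, the values $x$, and a table $P$. \textsc{Bounding} is also given a payoff $g$ from the values of $\Y$ to $[0,1]$. It asks for the minimum and maximum of $\E[g(\Y_x)]$ over the models that induce $P$. \textsc{Consistency} is also given a positive distribution on $\Y$. It asks whether this is the law of $\Y_x$ in some model that induces $P$.
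\end{definition}

The query $\E[g(\Y_x)]$ equals the causal effect on an added unconfounded binary outcome with kernel $g$. When only one component is exposed and it has one hyperedge, \eqref{eq:data} and \eqref{eq:factor} make \textsc{Bounding} a linear program in the law of $r$.

\begin{definition}[Description]
A \emph{linear description of size $R$} writes a set as an affine image of an affine section of $\mathbb{R}^R_{\ge0}$. A \emph{semidefinite description} uses the cone of $R\times R$ positive semidefinite matrices instead. The coefficients may depend on $P$ in any way.
\end{definition}

\section{Necessary and Sufficient Conditions for Tractability}

Fix an exposed component $C$ with one hyperedge. Until \cref{thm:main}, a \emph{treatment} is a member of $\X\cap C$, and a \emph{path} is a directed path whose vertices after the first lie in $C$. A variable \emph{reaches} the endpoints of the paths that leave it.

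\subsection{The four obstructions}

A variable of $\D$ is \emph{affected} if a treatment reaches it. For an input $Z$, let $\Ch(Z)$ be the set of its children in $C$.

\begin{definition}[Regular input]
An input $Z$ is \emph{regular} if it is a parent of every variable that it reaches and, for every other input $Z'$, one of $\Ch(Z)$ and $\Ch(Z')$ contains the other.
\end{definition}

\begin{definition}[Obstructions]\label{def:obs}
An \emph{obstruction} in $C$ is one of the following.
\begin{description}[leftmargin=1.5em]
\item[Instrument.] A variable $M\in\D$, a parent $W\in C$ of $M$, a path to $W$ from an input $Z$ that is not a parent of $M$, and a path to $W$ from a treatment, possibly of length zero. Neither path contains a parent of $M$ other than $W$.
\item[Relay.] An active input that reaches an affected variable without being its parent.
\item[Split.] Two affected variables, each with an active parent that the other lacks.
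\item[Coupling.] A treatment $X$, a child $M\in\D$ of $X$, a variable $W\in\D$ that is not a child of $X$, and an active input that is a parent of $W$, is not a parent of $M$, and is not regular.
\end{description}
\end{definition}

Each obstruction can be detected by graph searches in time polynomial in $|\V|$.

\begin{example}
In each row $X$ is the treatment, and one hyperedge contains $C$.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Obstruction & Arrows & $C$ & $\Y$\\
\midrule
instrument & $Z\to X\to M$ & $X,M$ & $M$\\
relay & $A\to W\to M\leftarrow X$ & $X,W,M$ & $A,W,M$\\
split & $A_1\to M_1\leftarrow X\to M_2\leftarrow A_2$ & $X,M_1,M_2$ & $A_1,A_2,M_1,M_2$\\
coupling & $X\to M$,\ \ $A\to W$,\ \ $Z\to V$ & $X,M,W,V$ & $A,W,M$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{The compact program}

Suppose that $C$ has no obstruction. Let $I(V)$ be the set of active inputs that reach $V$. Both $V(r,a)$ and $V_x(r,a)$ depend on $a$ only through $a_{I(V)}$. Since there is no relay and no split, the sets $I(M)$ of the affected variables are their sets of active parents, and they are nested.

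Let $X_1,\dots,X_p$ be the treatments with a child in $\D$. Let $B_i$ be the smallest $I(M)$ over the children $M\in\D$ of $X_i$, and number the treatments so that $B_1\subseteq\dots\subseteq B_p$. Note that $I(X_i)\subseteq B_i$. Let $\R_i$ be the set of variables in $\D$ that are not children of $X_i$, and put
\[
\hat B_i=B_i\cup\bigcup_{W\in\R_i}I(W),\qquad \N_i=\{V\in C: I(V)\subseteq\hat B_i\}.
\]
The set $\N_i$ contains $X_1,\dots,X_i$, the set $\R_i$, and the parents of $\R_i$ in $C$. The \emph{$i$-level} of a variable $V\in\N_i\cup\D$ is $B_i\cup I(V)$. The $i$th \emph{stratum} is the event that $X_i$ is the first treatment whose natural value is not the assigned one:
\[
E_i=\{X_j=x_j\text{ for }j<i,\ X_i\ne x_i\}.
\]

\begin{definition}[Compact program]\label{def:compact}
The unknowns are $q_i(n,d\mid a)\ge0$, for $i\le p$ and values $n,d,a$ of $\N_i,\D,\A$. The constraints are:
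\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\sum_d q_i(n,d\mid a)=\ind[n\in E_i]\,P_C(n\mid a)$.
\item $q_i(n,d\mid a)=0$ if some $W\in\R_i$ has $n_W\ne d_W$, although each of its parents in $C$ has the same value in $n$ as in $(d,x)$.
\item For every $i$-level $\lambda$, the margin of $q_i(\cdot,\cdot\mid a)$ on the coordinates whose $i$-level is contained in $\lambda$ depends on $a$ only through $a_\lambda$.
\end{enumerate}
The \emph{output} of a solution is
\begin{equation}\label{eq:output}
k(d\mid a)=P_C(x_1,\dots,x_p,d\mid a)+\sum_{i=1}^p\sum_n q_i(n,d\mid a).
\end{equation}
\end{definition}

The unknown $q_i$ stands for the joint law, on the $i$th stratum, of the natural values of $\N_i$ and the interventional values of $\D$. There are at most $p|P|^2$ unknowns and $O(|\V|^2|P|^2)$ equations, and $|\V|\le\log_2|P|$. All coefficients are $0$ or $\pm1$, and the table enters only through the constant terms.

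\subsection{The criterion}

\begin{theorem}[Dichotomy]\label{thm:main}
Fix $(\G,\X,\Y)$ such that every exposed component has one hyperedge. The other components are unrestricted.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If an exposed component $C$ has no obstruction, then for all domains and every table, $\K_C$ is the set of outputs of the compact program. If no exposed component has an obstruction, \textsc{Consistency} is solvable in polynomial time. If in addition at most one component is exposed, so is \textsc{Bounding}.
\item Suppose that an exposed component $C$ has an obstruction. Then \textsc{Bounding} is NP-hard, even within additive error $|P|^{-b}$ for some constant $b$, and \textsc{Consistency} is NP-hard under Turing reductions. There are also tables with $m$ levels per variable, for arbitrarily large $m$, on which every linear or semidefinite description of $\K_C$ has size at least $2^{m^\delta}$. Here $\delta>0$ is an absolute constant.
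\end{enumerate}
\end{theorem}

The proofs of this and the following statements are in \cref{app:proofs}. For (a), we start from any model that fits the table and change how natural values are coupled across the values of regular inputs. We then rewrite the mechanisms at parent values that never occur naturally. For (b), we show that each obstruction encodes the stable sets of an arbitrary graph in a table that is the same for all of them.

\begin{corollary}[Treatments in one component]\label{cor:one}
Suppose that $\X$ lies in one component, and that this component has one hyperedge. The identified set of the law of $\Y_x$ has a linear description of size polynomial in $|P|$, for all domains and tables, if and only if there is no obstruction. Unless $\mathrm{P}=\mathrm{NP}$, this is also necessary and sufficient for \textsc{Bounding} to be solvable in polynomial time.
\end{corollary}

\begin{proposition}[Average treatment effects]\label{prop:ate}
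In the setting of \cref{cor:one}, let $\X$ be a single binary variable, and suppose that there is no obstruction. Then any feasible law of $\Y_0$ and any feasible law of $\Y_1$ occur together in one model. If $[l_x,u_x]$ is the sharp interval for $\E[g(\Y_x)]$, the sharp interval for $\E[g(\Y_1)-g(\Y_0)]$ is $[l_1-u_0,\,u_1-l_0]$.
\end{proposition}

\subsection{Saturated and covered components}

\citet{bellot2026} shows that a component with one hyperedge realizes every proper $c$-factor exactly when it satisfies \emph{reachability}: every input is a parent or a descendant, in $\G$, of every variable of the component. That condition also guarantees tractability.

\begin{proposition}\label{prop:sat}
If $C$ satisfies reachability, then all its inputs are regular. A component whose inputs are all regular has no obstruction, for any $\X$ and $\Y$.
\end{proposition}

\Cref{thm:main} also applies to Bellot's covered components with two hyperedges $h_1,h_2$, provided that the root block $S_1=h_1\setminus h_2$, whose members have no parents, lies in $\Y$. Shrink $h_1$ to $S_1$ and add all arrows from $S_1$ to $h_1\cap h_2$. The two diagrams induce the same pairs of observational and interventional laws. In the old diagram, the variables of $h_1\cap h_2$ can compute $S_1$ from the first cause. In the new one, they can redraw that cause given $S_1$, using a seed stored in the second.

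\section{Worked examples}

\subsection{A confounded marker}\label{sec:marker}

Take $X\to M$ and $A\to W$, with one hyperedge on $\{X,M,W\}$ and binary variables. Let $A,X,M$ be independent and uniform, and let $P(W{=}1\mid a,x,m)$ be $0.2$ for $a=0$ and $0.8$ for $a=1$. The query is $P(M_{X=1}=W)$.

The only input is regular, so there is no obstruction. The first term of \eqref{eq:output} contributes $0.25$. Now condition on the stratum $X=0$ and on the natural value of $M$. Constraint (C3) says that the probability $t$ of $M_{X=1}=1$ is the same for both values of $A$. The conditional probability of agreement is therefore at most $1-\frac12(|t-0.2|+|t-0.8|)\le0.7$, and symmetrically at least $0.3$. Both values are feasible at $t=\frac12$, so the sharp interval is $[0.40,0.60]$. Bounding each value of $A$ separately gives only $[0.25,0.75]$.

\subsection{A non-ancestor that makes the problem hard}

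Add a variable $V$ to the hyperedge of \cref{sec:marker}, with a new parent $Z$, and keep $\Y=\{A,W,M\}$. Neither new variable is an ancestor or a descendant of an old one. Yet $\Ch(A)$ and $\Ch(Z)$ are incomparable, so this is a coupling obstruction, and \textsc{Bounding} is NP-hard as the domains grow.

Adding $Z\to W$ makes both inputs regular and restores tractability. Adding $A\to M$ instead also restores it. In the second case $A\to W$ and $Z\to V$ still form a Bell scenario and reachability fails, so the conditions of \cref{prop:sat} are not necessary.

\subsection{A longitudinal study}

Take binary variables $A_1,X_1,L_1,\dots,A_T,X_T,L_T$, each with all earlier ones as parents. The $A_t$ are unconfounded, and one hyperedge contains the treatments $X_t$ and the responses $L_t$. Reachability holds. It still holds after any arrows within the hyperedge are deleted, for instance to exclude delayed direct effects of treatment. Under any such exclusion restrictions, the compact program gives sharp bounds for every payoff of the trajectory. For $T=3$ it has at most $3\cdot64\cdot8\cdot8=12{,}288$ unknowns. In the complete diagram, $L_3$ alone has $2^{256}$ response types.

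\section{Conclusion}

For a component with one hidden cause, four graphical patterns decide whether the identified set of its interventional factor has a small description. When one component is exposed, they also decide whether sharp bounds can be computed in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

The lower bounds are worst-case over domains and over payoffs on $\Y$. A failing diagram can still be easy when particular domains stay small, or when the payoff ignores part of $\Y$, and we do not classify those restrictions. When several components are exposed and all pass the test, we settle \textsc{Consistency} but not \textsc{Bounding}, which is then multilinear over the compact polytopes. General exposed components with several hyperedges, and cross-world events, are also not covered.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $C$ is an exposed component with one hyperedge. Treatments lie in $C$ unless stated otherwise. Every parent in $C$ of a variable of $\D$ is a treatment or lies in $\D$. Hence a path from a treatment to a variable of $\D$, shortened to start at its last treatment, has all its other vertices in $\D$. We always shorten such paths in this way. In \cref{lem:levels,lem:blocks,lem:recouple,lem:overwrite}, $C$ has no obstruction.

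\subsection{Levels and blocks}

Call the inputs in $\hat B_i\setminus B_i$ the \emph{pivots} of $i$. Put $\Low_i=\{V\in C:I(V)\subseteq B_i\}$. This set contains $X_1,\dots,X_i$, and it equals $\N_i$ if $i$ has no pivot.

\begin{lemma}[Levels]\label{lem:levels}
Every pivot of $i$ is a parent of a variable in $\R_i$ and is regular. The $i$-levels are nested.
\end{lemma}

\begin{proof}
A pivot $A$ reaches some $W\in\R_i$. If $W$ is affected, $A$ is its parent because there is no relay. If $W$ is unaffected, every vertex after $A$ on the path is an unaffected member of $\D$, so the first of them lies in $\R_i$. Also, $A$ is not a parent of the child $M$ of $X_i$ with $I(M)=B_i$. As there is no coupling obstruction, $A$ is regular.

Each $V\in\N_i\cup\D$ is affected or lies in $\N_i$. In both cases every input in $I(V)\setminus B_i$ is a parent of $V$. Suppose that $V$ and $V'$ have incomparable levels. Then there are active inputs $A,A'\notin B_i$ with $V\in\Ch(A)\setminus\Ch(A')$ and $V'\in\Ch(A')\setminus\Ch(A)$. If both variables are affected, they form a split. Otherwise $A$ or $A'$ is a pivot that is not regular.
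\end{proof}

Suppose that $i$ has a pivot. By regularity, the distinct sets $\Ch(A)$ of its pivots form a chain $H_1\supsetneq\dots\supsetneq H_m$. Put $H_0=C$ and $H_{m+1}=\emptyset$, and define the \emph{blocks} $K_j=H_j\setminus H_{j+1}$. For $j\ge1$, let $O_j$ be the set of inputs that are parents of every variable in $H_j$, so that $O_1\subseteq\dots\subseteq O_m$. These sets depend on $i$.

\begin{lemma}[Blocks]\label{lem:blocks}
We have $K_0=\Low_i$. For $1\le j\le m$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the set $K_{<j}=C\setminus H_j$ contains its parents in $C$, and every input that reaches it is in $O_j$;
\item $K_{<j}\subseteq\N_i$;
\item the $i$-level of every variable in $K_j\cap\N_i$ is contained in $O_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By regularity $H_j$ contains its children in $C$. So an input that reaches $K_{<j}$ has a child outside $H_j$. Its set of children is comparable with $H_j$, and therefore contains $H_j$.

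(ii) By \cref{lem:levels}, $H_j$ meets $\R_i$. The active members of $O_j$ thus lie in $\hat B_i$, and (i) applies.

No pivot reaches $K_0$, so (ii) gives $K_0\subseteq\Low_i$. Every variable of $H_1$ has a pivot as a parent, so $K_0=\Low_i$.

(iii) The child $M$ of $X_i$ with $I(M)=B_i$ lies in $K_0$, so $B_i\subseteq O_1$ by (i). Any other member of the level of $V\in K_j\cap\N_i$ is a pivot $A$ with $V\in\Ch(A)$. Then $\Ch(A)\supseteq H_j$.
\end{proof}

\subsection{Realizing a solution}

Let $r$ be a response type. \emph{Targets} for $r$ are values $V^\dagger(a)$, for $V\in\D$ and all $a$, with the two properties below. For a treatment $X$ we let $X^\dagger(a)$ be its assigned value.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $V^\dagger(a)$ depends on $a$ only through $a_{I(V)}$.
\item If $W^\dagger(a)=W(r,a)$ for every parent $W\in C$ of $V\in\D$, then $V^\dagger(a)=V(r,a)$.
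\end{enumerate}

\begin{lemma}[Recoupling]\label{lem:recouple}
For every solution of the compact program, with output $k$, there is a random response type that satisfies \eqref{eq:data}, with random targets such that $\D^\dagger(a)$ has law $k(\cdot\mid a)$ for every $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: sampling from $q_i$.} Let $\ell\in E_i$ be a value of $\Low_i$. By (C1) it has positive mass under $q_i(\cdot\mid a)$. Given $\ell$, draw the remaining coordinates of $(n,d)$ one level at a time along the chain of \cref{lem:levels}. By (C3), the conditional law used at level $\lambda$ depends on $a$ only through $a_\lambda$. Let $\omega_i$ store one independent draw from each of these finitely many conditional laws. This defines a pair $(\tilde n_i,\tilde d_i)$, a function of $(\ell,a,\omega_i)$, with law $q_i(\cdot\mid\ell,a)$. Its coordinates of level $\lambda$ depend on $a$ only through $a_\lambda$.

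\emph{Step 2: new mechanisms.} Since $P$ is a table, some law $\mu$ satisfies \eqref{eq:data}. Draw $r\sim\mu$. Let $s$ be any value of the inputs, with active part $a$. An index $i$ that has a pivot \emph{fires} at $s$ if $\Low_i(r,s)\in E_i$ and the passive inputs in $O_1$ have their reference values. The strata are disjoint, so at most one index fires.

Suppose that $i$ fires, and put $c_0=\ell=\Low_i(r,s)$. Call $j$ \emph{aligned} if the passive inputs in $O_j$ have their reference values. In that case $K_{<j}(\cdot,s)=K_{<j}(\cdot,a)$ by \cref{lem:blocks}(i). For $j=1,\dots,m$, draw a response type $r^j$ from $\mu$ conditioned on
\begin{equation}\label{eq:cond1}
K_{<j}(r^j,s)=(c_0,\dots,c_{j-1})
\end{equation}
and, if $j$ is aligned, also on
\begin{equation}\label{eq:cond2}
V(r^j,a)=(\tilde n_i)_V\quad\text{for all }V\in K_j\cap\N_i .
\end{equation}
Then put $c_j=K_j(r^j,s)$. The conditioning events have positive probability because $P_C>0$.

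Let the hidden cause $u$ consist of $r$, the $\omega_i$, and one independent draw for each $i$, each $j$, and each possible conditioning event. When $i$ fires, a variable $V\in K_j$ with $j\ge1$ applies the function $r^j_V$. In all other cases $V$ applies $r_V$. By \cref{lem:blocks}(i) and (iii), and induction on $j$, both the firing of $i$ and the event that selects $r^j$ are determined by $u$ and $s_{O_j}$. The inputs in $O_j$ are parents of $V$. So these rules define a response type $r^u$.

\emph{Step 3: the table is preserved.} Fix $s$. If nothing fires, $C(r^u,s)=C(r,s)$. If $i$ fires, $C(r^u,s)=(c_0,\dots,c_m)$. Whether $i$ fires is determined by $\Low_i(r,s)$. It is therefore enough to show that, given $c_0,\dots,c_{j-1}$, the type $r^j$ has law $\mu$ conditioned on \eqref{eq:cond1} alone.

This holds by construction if $j$ is not aligned. If $j$ is aligned, so are all smaller indices. Then \cref{lem:blocks}(i) and (ii) show that $(c_0,\dots,c_{j-1})$ is the restriction of $\tilde n_i$ to $K_{<j}$. By (C1), given $\ell$, the vector $\tilde n_i$ has the conditional law of $\N_i(\cdot,a)$ under $\mu$. So the values imposed in \eqref{eq:cond2} are themselves drawn from their law under $\mu$ given \eqref{eq:cond1}. Averaging over them removes the second condition.

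\emph{Step 4: targets.} At $s=(a,s^\circ)$ every $j$ is aligned. Hence $\Low_i(r,a)\in E_i$ implies $\N_i(r^u,a)=\tilde n_i$. This holds also when $i$ has no pivot, since then $\N_i=\Low_i$ and nothing fires. In particular $r$ and $r^u$ fall in the same stratum at $a$. Put $\D^\dagger(a)=\tilde d_i$ on the $i$th stratum, and $\D^\dagger(a)=\D(r^u,a)$ outside all strata. Its law is \eqref{eq:output}.

On the $i$th stratum, (T2) is vacuous for the children of $X_i$ and is (C2) for $\R_i$. Outside the strata it is trivial.

For an unaffected variable, (T2) and induction show that the target is the natural value, which gives (T1). Now let $M$ be affected, so that $I(M)$ is comparable with every $B_i$. If $B_i\subseteq I(M)$, then $u$ and $a_{I(M)}$ determine whether the $i$th stratum occurs and, if it does, the value $(\tilde d_i)_M$. It remains to show that $M^\dagger(a)=M(r^u,a)$ on a stratum with $I(M)\subsetneq B_i$. Take any $V\in\D$ with $I(V)\subseteq I(M)$. It is not a child of $X_j$ for $j\ge i$, so its treatment parents naturally take their assigned values. Its other parents $W\in C$ lie in $\D$ and have $I(W)\subseteq I(M)$. Induction and (T2) give $V^\dagger(a)=V(r^u,a)$.
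\end{proof}

\begin{lemma}[Overwriting]\label{lem:overwrite}
Given $r$ and targets for $r$, there is a response type $\hat r$ with $C(\hat r,s)=C(r,s)$ for all $s$ and $\D_x(\hat r,a)=\D^\dagger(a)$ for all $a$.
\end{lemma}

\begin{proof}
Say that a variable \emph{deviates} at $a$ if its target differs from its natural value. By (T2), every deviating variable is the end of a path of deviating variables that starts at a treatment.

Let $M\in\D$ have a parent that deviates at $a$, so that $M$ is affected. Consider the argument of $r_M$ in which the parents in $C$ take their targets and the input parents take their values in $(a,s^\circ)$. Overwrite the value at this argument by $M^\dagger(a)$. The argument includes $a_{I(M)}$, so by (T1) two such instructions never conflict. Let $\hat r$ be the result of all of them.

We claim that $r$ never uses an overwritten argument naturally. Suppose that it uses the one above at input $s$. Then $s$ agrees with $(a,s^\circ)$ on the input parents of $M$, and $W(r,s)=W^\dagger(a)$ for each parent $W\in C$ of $M$. Let $W$ be the first deviating parent in causal order. A path of deviating variables leads from a treatment to $W$, and it contains no other parent of $M$. Next, $W(r,s)\ne W(r,a)$. Tracing this difference backwards gives a path to $W$ from an input $Z$, all of whose vertices differ between $s$ and $(a,s^\circ)$. So $Z$ is not a parent of $M$. An earlier parent $W'$ of $M$ has $W'(r,s)=W'^{\dagger}(a)=W'(r,a)$, so it is not on this path either. The two paths form an instrument obstruction, which proves the claim.

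By the claim, $\hat r$ has the same natural values as $r$. Now evaluate $\D_x(\hat r,a)$ in causal order, assuming that the parents of $M$ have taken their targets. If one of them deviates, $M$ reads an overwritten entry and outputs $M^\dagger(a)$. Otherwise $M$ reads a natural argument and outputs $M(r,a)$, which equals $M^\dagger(a)$ by (T2).
\end{proof}

\begin{proof}[Proof of \cref{thm:main}(a)]
Given a law that satisfies \eqref{eq:data}, put
\[
q_i(n,d\mid a)=\ind[n\in E_i]\,\Pr\bigl(\N_i(r,a)=n,\ \D_x(r,a)=d\bigr).
\]
Then (C1) follows from \eqref{eq:data}. Constraint (C2) holds because a function has equal values at equal arguments. Constraint (C3) holds because each coordinate depends only on the inputs in its level, and $E_i$ depends only on coordinates of level $B_i$. Outside the strata $\D_x(r,a)=\D(r,a)$, so the output is $k_C$. Conversely, \cref{lem:recouple,lem:overwrite} show that every output lies in $\K_C$.

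For \textsc{Consistency}, form in each component the product over $\D$ of the conditionals of the given distribution. By \eqref{eq:factor}, the answer is yes exactly when each product is a function of $(y_\D,y_\A)$ that lies in $\K_C$. Each such check is a linear feasibility problem of polynomial size. If only $C$ is exposed, then $\E[g(\Y_x)]$ is linear in $k_C$, with coefficients computed from $P$, and we optimize it over the compact program.
\end{proof}

\subsection{Encoding stable sets}

Let $\Gamma$ be an undirected graph with $n$ vertices. A set $J$ of vertices is \emph{stable} if it contains no edge, and $\chi_J$ denotes its indicator vector. An integer vector $(t,(y_v)_v)$, indexed by the vertices, is \emph{sound} if $t\in\{0,1\}$, every $y_v\le t$, and $\{v:y_v=1\}$ is stable. A sound vector satisfies
\begin{equation}\label{eq:sound}
w\cdot y\le t\,\max_{J\text{ stable}}w\cdot\chi_J\qquad\text{for all }w\ge0 .
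\end{equation}

\begin{lemma}[Encoding]\label{lem:encode}
Suppose that $C$ has an obstruction. From $\Gamma$ one can compute in polynomial time a common domain $\Sigma\ni0$ of size $O(n^2)$, assigned values $x$ that are $0$ outside $C$, a kernel $Q(c\mid s)$, a number $\theta\ge(n+1)^{-2}$, and functions $t,y_v$ of the response type, with the following properties when $s^\circ=0$.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item Each of $t,y_v$ is an integer combination, with polynomially bounded coefficients, of indicators $\ind[C(r,s)=c]$ and $\ind[\D_x(r,a)=d]$.
\item The vector $(t,y)$ is sound for every response type.
\item For every stable $J$ there is a law $\mu_J$ of response types with natural kernel $Q$, and with $\E t=\theta$ and $\E y=\theta\chi_J$. Its factor $k_J$ is computable in polynomial time and is a polynomial of degree at most three in $\chi_J$.
\end{enumerate}
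\end{lemma}

Three of the five cases in the proof share the following construction.

\paragraph{Questions, messages and answers.}
Take distinct symbols $0,1,2,*,\cc$, and $v,\bar v$ for each vertex $v$. Put $\theta=1/(2n+1)$. Given a stable set $J$, choose a \emph{unit} uniformly among $\cc$, the $v$, and the $\bar v$. The unit determines an answer map $f$, which is $0$ except as follows.
\begin{itemize}[leftmargin=1.5em]
\item In unit $\cc$: $f(\cc)=1$, and $f(v)=1$ for all $v\in J$.
\item In unit $v$, if $v\notin J$: $f(v)=1$ and $f(*)=v$.
\item In unit $\bar v$: $f(\bar v)=1$ and $f(*)=v$.
\end{itemize}
Each \emph{question} $z$ is a further symbol. It receives a message $h(z)$ and has the outcome $(h(z),f(h(z)))$, as listed in \cref{tab:questions}. Each of $f(v)$ and $f(\bar v)$ equals $1$ in exactly one unit, and no unit answers $1$ at both ends of an edge question. This gives the last column. Only the outcome of the final question has a law that depends on $J$. We put $h=0$ on symbols that are not questions.

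\begin{table}[ht]
\centering\small
\caption{The questions. There is a hit question for each $v$ and each $\bar v$, and an edge question for each edge of $\Gamma$ and each pair $\{v,\bar v\}$.}
\label{tab:questions}
\begin{tabular}{@{}lp{0.39\textwidth}l@{}}
\toprule
Question & Message & Outcomes and probabilities\\
\midrule
$\mathrm{hit}(w)$ & $w$ if $f(w)=1$, else $0$ & $(w,1)$: $\theta$;\ \ $(0,0)$: rest\\
$\mathrm{cap}$ & $\cc$ & $(\cc,1)$: $\theta$;\ \ $(\cc,0)$: rest\\
$\mathrm{edge}(w,w')$ & an end with $f=0$, by a fair coin if both & $(w,0)$: $\frac12$;\ \ $(w',0)$: $\frac12$\\
$\mathrm{pad}(v)$ & $*$ in unit $\bar v$, else $\bar v$ & $(*,v)$: $\theta$;\ \ $(\bar v,0)$: rest\\
$\mathrm{link}(v)$ & $\cc$ in unit $\cc$; $*$ in unit $v$ if $v\notin J$, and in unit $\bar v$ if $v\in J$; else $v$ & $(\cc,1)$: $\theta$;\ \ $(*,v)$: $\theta$;\ \ $(v,0)$: rest\\
$\mathrm{final}$ & $*$ & $(*,v)$: $(2-\chi_J(v))\theta$;\ \ $(*,0)$: rest\\
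\bottomrule
\end{tabular}
\end{table}

A \emph{transcript} $o$ assigns to each question either a blank or a pair (message, answer), in such a way that equal messages have equal answers. Let $\psi$ count the edge, pad and link questions at which $o$ is not one of the listed outcomes. Define
\begin{equation}\label{eq:ty}
\begin{aligned}
t&=1-\ind[o(\mathrm{cap})=(\cc,0)],\\
y_v&=\ind[o(\mathrm{hit}(v))=(v,1)]+\ind[o(\mathrm{hit}(\bar v))=(\bar v,1)]\\
&\qquad+\ind[o(\mathrm{final})=(*,w)\text{ for some }w\ne v]-1-2\psi .
\end{aligned}
\end{equation}
For the random outcomes of \cref{tab:questions}, $\E t=\theta$ and $\E y=\theta\chi_J$.

The vector \eqref{eq:ty} is sound for every transcript. If $\psi\ge1$, then $y\le0$. Let $\psi=0$. By $\mathrm{edge}(v,\bar v)$, at most one of the two hit indicators is $1$, so $y_v\le1$. If $y_v=1$, then one of them is $1$ and the answer to $*$ is not $v$. So $\mathrm{pad}(v)$ has outcome $(\bar v,0)$, and the answer to $v$ is $1$. Then $\mathrm{link}(v)$ has outcome $(\cc,1)$, which gives $t=1$. Finally, the edge questions prevent adjacent vertices from both having answer $1$.

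\begin{proof}[Proof of \cref{lem:encode}]
In each case we give the mechanisms under $\mu_J$, and we define $(t,y)$ for an arbitrary response type. Unless stated otherwise, a variable outputs $0$, a treatment is assigned $0$, and an input is evaluated at $0$.

\emph{Case 1: instrument.} Let $\pi$ be the path from $Z$ to $W$, and $\tau$ the path from a treatment $X$ to $W$. Reroute $\pi$ to follow $\tau$ from the first vertex $V$ at which it meets $\tau$. Assign $*$ to $X$.

Under $\mu_J$, the first variable after $Z$ on $\pi$ outputs $h(Z)$, with $h(\mathrm{final})$ replaced by $0$. The later variables on $\pi$ copy their predecessors, and $M$ outputs $f(W)$. If $V\ne X$, then $X$ outputs $0$, the variables strictly between $X$ and $V$ on $\tau$ copy their predecessors, and $V$ switches its output to $*$ when its predecessor on $\tau$ is $*$. Naturally that predecessor is $0$. So the natural kernel is determined by the laws of the non-final outcomes and does not depend on $J$. Under the intervention, $W$ equals $*$ and $M$ equals $f(*)$.

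For an arbitrary type and a non-final question $z$, let $o(z)$ be the natural value of $(W,M)$ at $Z=z$. Let $o(\mathrm{final})$ be its value under the intervention. In both cases record a blank if another parent of $M$ in $C$ is nonzero. Since $Z$ is not a parent of $M$, this is a transcript, and we use \eqref{eq:ty}.

\emph{Case 2: a relay, and no instrument.} Let $A$ be the input of a relay, and let $M$ be the first affected variable that $A$ reaches without being its parent. Take a shortest path $A\to V_1\to\dots\to V_l=W\to M$. Its only parent of $M$ is $W$. If $W$ were a treatment there would be an instrument, so $W\in\D$.

Suppose that $W$ is affected. Then $A$ is its parent, by the choice of $M$. Let $\tau$ be a path from a treatment $X$ to $W$. Under $\mu_J$, the variable $W$ outputs $h(A)$ if its predecessor on $\tau$ is $1$, and $M$ outputs $f(W)$.

Suppose instead that $W$ is unaffected. Then all $V_j$ are unaffected members of $\D$. Let $\tau$ be a path from a treatment $X$ to $M$; it avoids the $V_j$. Under $\mu_J$, the variable $V_1$ outputs $h(A)$, the other $V_j$ copy their predecessors, and $M$ outputs $f(W)$ if its predecessor on $\tau$ is $1$.

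In both subcases, assign $1$ to $X$ and let the interior variables of $\tau$ copy their predecessors. The natural kernel involves at most the law of each message, so it does not depend on $J$. For an arbitrary type, let $o(z)$ be the value of $(W,M)$ under the intervention at $A=z$. Record a blank unless the other parents of $M$ in $C$ equal $1$ on $\tau$ and $0$ off $\tau$. This is a transcript, and under $\mu_J$ it is that of \cref{tab:questions}. We use \eqref{eq:ty}.

\emph{Case 3: a split, and no relay.} Let $A_1$ be an active parent of $M_1$ but not of $M_2$, and let $A_2$ be an active parent of $M_2$ but not of $M_1$. As there is no relay, $A_1$ does not reach $M_2$ and $A_2$ does not reach $M_1$. So neither of $M_1,M_2$ reaches the other. Assign $1$ to all treatments in $C$.

Under $\mu_J$, an affected variable outputs $0$ if its parents in $C$ are all $0$. Otherwise it outputs $1$, with two exceptions. The variable $M_1$ outputs $\ind[A_1\in J]$. The variable $M_2$ outputs the end of the edge $A_2$ that lies in $J$, or $0$ if there is none. All natural values are $0$. Put $\theta=t=1$ and, with values taken under the intervention,
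\[
y_v=\ind[M_1=1\text{ at }A_1=v]-\sum_{e\ni v}\ind[M_1=1,\ M_2\ne v\text{ at }(A_1,A_2)=(v,e)].
\]
Under $\mu_J$ we have $y=\chi_J$. For any type, $y_v=y_{v'}=1$ at the ends of an edge $e$ would force $M_2$ to equal both $v$ and $v'$ at $A_2=e$. So $(t,y)$ is sound.

\emph{Common part of Cases 4 and 5: a coupling, and no relay.} Let $X,M,W$ and the input $A$ be as in \cref{def:obs}. As there is no relay, $A$ reaches neither $M$ nor $X$. Assign $1$ to $X$. Under $\mu_J$ the natural value of $X$ will never be $1$, and there will be a distinguished unit $\cc$ of probability $\theta$. We override the mechanisms given below when $X=1$. In that event $M$ outputs $0$ in unit $\cc$ and $1$ in every other unit, and the other children of $X$ in $C$ output $0$. This does not change the mechanism of $W$. With values taken under the intervention, put
\[
t=\ind[M=0],\qquad \rho(z)=\ind[\text{at }A=z,\text{ all children of }X\text{ in }\D\text{ are }0\text{ and }W\ne0].
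\]
For any type, $\rho(z)\le t$, because $A$ does not reach $M$. Moreover,
\begin{equation}\label{eq:read}
\rho(z)=1\quad\Longrightarrow\quad\text{the natural value of $C$ at $A=z$ is not the zero vector.}
\end{equation}
Indeed, suppose that it is the zero vector and that the children of $X$ in $\D$ are $0$ under the intervention. By induction, every other variable of $\D$ then sees its natural parents and outputs $0$.

\emph{Case 4: $A$ reaches a variable without being its parent.} There is an arrow $V\to V'$ in $C$ with $V\in\Ch(A)$ and $V'\notin\Ch(A)$. Possibly $V=W$. The variables $X$ and $M$ differ from $V,V',W$, and $V'\ne W$. Under $\mu_J$, both $V$ and $W$ output $h(A)$, with $h(\mathrm{final})$ replaced by $0$, and $V'$ outputs $f(V)$. The natural kernel $Q$ does not depend on $J$.

Let $\psi$ count the non-final questions $z$ at which the natural value of $C$ is outside the support of $Q(\cdot\mid A{=}z)$. Put $y_v=\rho(\mathrm{hit}(v))-\psi$. Then $\E t=\theta$ and $\E y=\theta\chi_J$ under $\mu_J$. For any type $y_v\le t$. If $\psi=0$, the natural value of $V$ at each of these questions determines all parents of $V'$, and hence $V'$ itself. If $y_v=1$, then \eqref{eq:read} gives $(V,V')=(v,1)$ at $\mathrm{hit}(v)$. The edge questions exclude this for two adjacent vertices. So $(t,y)$ is sound.

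\emph{Case 5: $A$ is a parent of every variable that it reaches.} Since $A$ is not regular, there are an input $Z$ and variables $V\in\Ch(A)\setminus\Ch(Z)$ and $V'\in\Ch(Z)\setminus\Ch(A)$. The input $A$ does not reach $V'$. If $W\notin\Ch(Z)$, take $V=W$. So either $V=W$, or $W$ is a child of both inputs. The variable $V'$ may be $X$ or $M$.

Here we use different units, again equally likely, each carrying a stable set. Unit $\cc$ carries $J$. For each vertex $v$, one unit carries $\{v\}\setminus J$. For each non-adjacent pair $\{v,v'\}$, two units carry $\{v\}$ and $\{v'\}$ if the pair lies in $J$, and carry $\{v,v'\}$ and $\emptyset$ otherwise. Each non-adjacent pair is then contained in exactly one unit, and the number of units containing a given vertex does not depend on $J$. So if $\xi$ is the indicator function on $\Sigma$ of the carried set, the law of each pair $(\xi(z),\xi(z'))$ does not depend on $J$. Let $1/\theta$ be the number of units.

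Under $\mu_J$, the variable $V$ outputs $\xi(A)$. If $W\ne V$, then $W$ outputs $\xi(A)$ when $Z=0$, and $1$ otherwise. The variable $V'$ outputs $2$ if $Z$ is a vertex with $\xi(Z)=0$, and $0$ otherwise. The natural kernel $Q$ does not depend on $J$.

For an arbitrary type, consider the settings $(A,Z)=(v,z)$ in which $v$ is a vertex and $z$ is $0$, $1$ or a vertex. Let $\psi$ count those at which the natural value of $C$ is outside the support of $Q$. Let $\sigma(v,z)$ indicate that this natural value has $V=W=1$ and all other coordinates $0$. Put
\[
\eta_{vv'}=\sigma(v,1)-\sigma(v,v)+\sigma(v',v),\qquad
y_v=\rho(v)-\sum_{v'\text{ adjacent to }v}\eta_{vv'}-n\psi .
\]
Under $\mu_J$ we have $\psi=0$, and $\eta_{vv'}=\xi(v)\xi(v')=0$ on edges. So $\E t=\theta$ and $\E y=\theta\chi_J$.

For any type, $\psi\ge1$ gives $y\le0$, since each $\eta_{vv'}\ge-1$. Let $\psi=0$. Let $\beta_v$ indicate that $V$ responds $1$ when $A=v$, its parent $W$ (if it is one) equals $1$, and its other parents are $0$. Let $e_v$ indicate that $V'$ is naturally $0$ at $Z=v$; this does not depend on $A$. The supports of $Q$ give $\sigma(v,1)=\beta_v$ and $\sigma(v',v)=\beta_{v'}e_v$ for all vertices $v,v'$. Therefore
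\begin{equation}\label{eq:ch}
\eta_{vv'}=\beta_v(1-e_v)+\beta_{v'}e_v\ge\beta_v\beta_{v'}\ge0,
\end{equation}
and $y_v\le\rho(v)\le t$. If $y_v=1$, then \eqref{eq:read} and the support at $(v,0)$ give $\sigma(v,0)=1$, so $\beta_v=1$. By \eqref{eq:ch}, $\beta_{v'}=0$ at every neighbour $v'$. So $(t,y)$ is sound.

The five cases are exhaustive. In each, (E1) holds because every indicator concerns one setting of the inputs, and under the intervention it involves only $\D$ and the assigned values. Finally, fix a unit, the coins, and $a$. The value of $\D_x$ then depends on at most three coordinates of $\chi_J$. This gives the degree bound in (E3).
\end{proof}

\subsection{Lower bounds}

We use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If a polytope has a linear or semidefinite description of size $R$, then every matrix of slacks of its points in valid affine inequalities has positive semidefinite (psd) rank at most $R+1$. Psd rank is subadditive, and the matrices of psd rank at most $R$ form a closed set \citep[see][]{fawzi2015}.
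\item There are graphs on $n$ vertices for which the facet--vertex slack matrix of the stable set polytope has psd rank $2^{\Omega(n^{1/13})}$ \citep{lee2015}.
\item A linear function can be maximized over a convex body to any precision, in time polynomial in the dimension and the encoding lengths, given a membership oracle, a ball inside the body, and a ball around it \citep[Section~4.3]{gls1988}.
\end{enumerate}

\begin{proof}[Proof of \cref{thm:main}(b)]
\emph{Step 1: the table.} Apply \cref{lem:encode} and fix a rational $\varepsilon\in(0,1)$. Let $\nu$ be the law under which the variables of $C$ output independent uniform constants. Give $C$ the law $(1-\varepsilon)\mu_J+\varepsilon\nu$. Let the variables outside $C$ ignore their parents and be independent. Those in $\X$ equal $0$ with probability $1-\varepsilon$ and are otherwise uniform on $\Sigma\setminus\{0\}$. The others are uniform on $\Sigma$. This model induces a positive table $P$ that does not depend on $J$. Write $k_J^\varepsilon\in\K_C$ for its factor.

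By (E1), in models that induce $P$ the expectations of $t$ and $y$ are affine functions $t(k)$ and $y(k)$ of $k\in\K_C$. By (E2) they satisfy \eqref{eq:sound}, and $t(k)\ge0$. By (E3),
\begin{equation}\label{eq:points}
(t,y)(k_J^\varepsilon)=(1-\varepsilon)\,\theta\,(1,\chi_J)+\varepsilon\,\E_\nu(t,y).
\end{equation}
For a factor $k$, let $p_k$ be the distribution on $\Y$ given by \eqref{eq:factor} with $k_C=k$ and all other factors uniform.

\emph{Step 2: bounding.} It is NP-complete to decide whether $\Gamma$ has a stable set of a given size $\kappa$. Put $\varphi=\sum_vy_v-(\kappa-1)t$, and write its expectation as
\[
\varphi(k)=\varphi_0+\sum_{d,a}\gamma(d,a)\,k(d\mid a).
\]
Let $\Lambda\ge1$ be a polynomial bound on all $|\gamma(d,a)|$ and on $|\varphi|$ over all types. Put $\Lambda'=\Lambda|\Sigma|^{|\A|}$ and $\varepsilon=\theta/(100|\V|\Lambda')$. If there is no stable set of size $\kappa$, then $\varphi\le0$ on $\K_C$ by \eqref{eq:sound}. If $J$ is one, then $\varphi(k_J^\varepsilon)\ge\theta/2$ by \eqref{eq:points}.

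Take the payoff $g=\frac12+\gamma/(4\Lambda)$, a function of $\D$ and $\A$. Its mean under $p_k$ is
\[
\tfrac12+(\varphi(k)-\varphi_0)/(4\Lambda').
\]
Consider any model that induces $P$ and has $k_C=k$. In each other component, interventional and natural values agree whenever its treatments naturally equal $0$. So the law of $\Y_x$ is at least $(1-\varepsilon)^{|\X|}p_k$ in every cell, and $\E[g(\Y_x)]$ is within $|\V|\varepsilon$ of the displayed mean. The sharp upper bounds in the two cases are thus separated by a computable interval of length at least $\theta/(10\Lambda')$. For a fixed diagram, $|P|$ is polynomial in $n$, and this length is at least $|P|^{-O(1)}$.

\emph{Step 3: consistency.} Let $\mathcal{L}$ be the affine hull of the points $k_J^\varepsilon$ with $|J|\le3$. Subsets of stable sets are stable, so the degree bound in (E3) and M\"obius inversion put every $k_J^\varepsilon$ in $\mathcal{L}$. Let $\K'$ consist of the points of $\K_C\cap\mathcal{L}$ whose entries are all at least $\varepsilon|\Sigma|^{-|\D|}$. It contains every $k_J^\varepsilon$. The average of the points with $|J|\le3$ lies in the relative interior of their convex hull. These points have polynomial encoding length, so $\K'$ contains a ball in $\mathcal{L}$ of radius $2^{-\mathrm{poly}(n)}$ around that average.

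Let $k\in\mathcal{L}$ obey the entrywise bound. Then $k$ is normalized, and its margin on each initial segment of the causal order depends only on the inputs in that segment, because these affine identities hold at the points that span $\mathcal{L}$. So $p_k$ is a positive distribution, and the product of its conditionals over $\D$ telescopes to $k$. Hence $p_k$ is consistent with $P$ exactly when $k\in\K_C$. An algorithm for \textsc{Consistency} is therefore a membership oracle for $\K'$. By (F3), it lets us distinguish $\max_{\K'}\varphi\le0$ from $\max_{\K'}\varphi\ge\theta/2$ in polynomial time.

\emph{Step 4: size.} Take $\Gamma$ from (F2). Apart from the $n$ nonnegativity constraints, each facet of its stable set polytope has the form $w\cdot\chi\le\alpha_w$, with $w\ge0$ and $\alpha_w=\max_Jw\cdot\chi_J$. Let $S$ be the slack matrix of these facets. Deleting $n$ rows lowers psd rank by at most $n$, so $S$ has psd rank $2^{\Omega(n^{1/13})}$.

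By \eqref{eq:sound}, the inequalities $w\cdot y(k)\le\alpha_wt(k)$ are valid on $\K_C$. By \eqref{eq:points}, their slack matrix at the points $k_J^\varepsilon$ tends to $\theta S$ as $\varepsilon\to0$. By (F1), for small enough $\varepsilon>0$, every description of $\K_C$ has size $2^{\Omega(n^{1/13})}$. Since $m=|\Sigma|=O(n^2)$, any $\delta<1/26$ works.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of \cref{cor:one}]
If the component is not exposed, there is no obstruction and the identified set is a point. Otherwise all other factors in \eqref{eq:factor} are known and positive. So the identified set is an injective linear image of $\K_C$, and the two sets have descriptions of the same sizes. Now apply \cref{thm:main}. The tables in part (b) have $|P|=m^{|\V|}$, and $2^{m^\delta}$ eventually exceeds every polynomial in this number.
\end{proof}

\begin{proof}[Proof of \cref{prop:ate}]
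We may assume that the component is exposed. Each of the two compact programs has one stratum, namely $\{X=1\}$ for $do(0)$ and $\{X=0\}$ for $do(1)$. These are disjoint, so Steps 1 to 3 in the proof of \cref{lem:recouple} apply to both at once and give one type $r^u$. Step 4 then gives targets for each intervention, with the required laws.

Apply the overwriting of \cref{lem:overwrite} for both sets of targets. An overwritten argument of $M$ includes $a_{I(M)}$. Since $I(X)\subseteq I(M)$, this determines $X(r^u,a)$, and hence the one intervention under which anything deviates. So the two sets of instructions do not conflict. Neither touches a natural argument, and both targets are attained.
\end{proof}

\begin{proof}[Proof of \cref{prop:sat}]
Assume reachability. If an input $Z$ reaches $V$ without being its parent, then $Z$ is also a descendant of $V$, which gives a cycle. If $V\in\Ch(Z)\setminus\Ch(Z')$ and $V'\in\Ch(Z')\setminus\Ch(Z)$, then $Z'$ descends from $V$ and $Z$ descends from $V'$, which again gives a cycle. So every input is regular. The first part of regularity excludes instruments and relays, and the second excludes splits. A coupling requires an input that is not regular.
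\end{proof}

\section{Related work}

\paragraph{Linear programs for bounds.}
\citet{balke1997}, \citet{sachs2023} and \citet{bellot2026} establish when the response-type program is linear. \Cref{thm:main} starts from such programs and asks for the smallest one in any coordinates. Diagrams with one hidden cause per component are called quasi-Markovian. \citet{shridharan2023q} and \citet{arroyo2025} reduce the degree of their programs, and the latter use column generation.

The closest positive result is that of \citet{shridharan2023}. They merge response types that induce the same map from input values to component values, and they obtain closed forms in a special case. The number of such maps is in general exponential in the number of input values. Reduced programs are also known when only a causal order is assumed \citep{rossetto2026}, and for probabilities of causation \citep{shu2026}. We know of no earlier necessary and sufficient graphical condition for a program of polynomial size.

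\paragraph{Lower bounds.}
\citet{zaffalon2024} prove NP-hardness when the diagram grows with the input, whereas our diagram is fixed. For the categorical instrumental model, \citet{song2024} describe the identified set by inequalities, and \citet{boushehrian2026} show that sharp symbolic bounds need exponentially many terms. Such counts do not exclude a small program with auxiliary variables. \citet{pitowsky1991} showed that membership in correlation polytopes is NP-complete. In our terms that result concerns whether a distribution is compatible with a diagram, which we assume in advance.

\paragraph{Techniques.}
Keeping a factual and an interventional copy of each variable is the twin network of \citet{balke1994}. Constraint (C3) plays the role of the sequence form for games with perfect recall \citep{koller1996}. Storing seeds in a hidden cause, so that later variables can recompute earlier ones, is also how \citet{bellot2026} proves saturation. The split obstruction is a two-person team decision problem, whose hardness is classical \citep{papadimitriou1986}. Inequality \eqref{eq:ch} is of the type introduced by \citet{clauser1974}, and \citet{poderini2020} related instrumental inequalities to stable sets. The slack-matrix method is due to \citet{yannakakis1991}, and \citet{fiorini2015} gave the first unconditional superpolynomial lower bound for linear descriptions of stable set polytopes.

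\end{document}
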